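# Rounds versus revenue in a last-minute offer: three rounds give bounded regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sale of $m$ identical perishable items through $k$ rounds of offers. Customers have known values and accept independently with known probabilities, and in each round the respondents are served in random order while the stock lasts. For all $m$ and $k$ we determine, up to absolute constants, the worst-case fraction of the full-information revenue lost by the best adaptive strategy. For one round this loss is known to be of order $m^{-1/2}$. We show that it is of order $m^{-3/4}(\ln m)^{1/4}$ for two rounds and of order $1/(mk^2)$ for every $k\ge3$. Thus three rounds lose only the worth of a bounded number of items, whereas a calendar fixed in advance needs $\Omega(m^{1/4})$ rounds for the same guarantee.

We also find the leading constant for two rounds as $m\to\infty$, and for $k\to\infty$, where the loss is asymptotic to $\arcsin^2(1/\sqrt m)/(3k^2)$ uniformly in $m$. If all acceptance probabilities are at most $1/2$ and $k\geq 2$ is fixed, the worst-case loss is $m^{-3/2+3/2^k}$ up to logarithmic factors. The general upper bounds extend to posted prices for strategic buyers with independent regular valuations, measured against the optimal auction.

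**Keywords:** promotional sale, adaptive strategies, prophet inequalities, bounded regret.

## 1 Introduction

This paper asks how much revenue is lost when $m$ perishable items must be sold in a few rounds of simultaneous offers. In each round the seller contacts a set of customers, some of them accept, and the items are handed out first-come-first-served. The seller then sees what is left and prepares the next round. With unlimited time she would call the customers one by one in decreasing order of value, and would earn as much as if she knew all the replies in advance. This is our benchmark.

Think of an airline with empty business seats three days before departure. If it must leave a day for replies, it can send three waves of upgrade offers. A wave that is too large lets ordinary passengers take seats away from valuable ones, and waves that are too small leave seats empty. Cominetti, Correa, Rothvoß and San Martín [7] introduced this model with a single round, showed that the relative loss is $O(1/\sqrt m)$, and proposed the adaptive $k$-round problem for further research. We determine its worst-case relative loss $\ell(m,k)$:

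$$
\ell(m,k)=\begin{cases}\Theta(m^{-1/2})&k=1,\\ \Theta\big(m^{-3/4}\ln^{1/4}(m+1)\big)&k=2,\\ \Theta\big(1/(mk^2)\big)&k\ge3.\end{cases}
$$

The constants are absolute. The upper bounds are attained by threshold strategies that use only the probabilities and the ranking of the customers. The lower bounds hold for all adaptive randomized strategies.

The third line is unexpected. A round aimed at selling $r$ items misses its target by about $\sqrt r$. This suggests errors of $m^{1/2},m^{1/4},m^{1/8},\dots$ items, and hence about $\ln\ln m$ rounds for bounded regret, as in batched bandits [13] and infrequent re-solving [6]. However, the last round may overshoot on purpose. It then sells everything, and its only cost is that it mixes up customers in a short stretch of the ranking. The location of that stretch is random, because it depends on the earlier replies, so a given drop in value is unlikely to fall inside it. From the third round on, this effect outweighs the overshoot. The worst instances are then those in which almost all the demand is certain.

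The one-round problem is well understood. Arnosti and Ma [3] obtained the exact guarantee of a static threshold, and Ekbatani et al. [9] proved that finding the best set is NP-hard. Hiring models with several rounds [10, 14] restrict the number of simultaneous offers, whereas here it is the excess of demand that is costly. Bounded regret is also known for the multisecretary problem with finitely many types, where the decision is revised at each arrival [2]. Losses of order $1/k^2$ are familiar from priority service with $k$ classes [15] and from single-item auctions with bounded communication [5].

The closest work is that of Alaei, Makhdoumi, Malekian and Niazadeh [1], who study $k$ price levels announced in advance to identically distributed buyers. We show that calendars fixed in advance can lose $\Omega(1/(k^2\sqrt m))$, so adaptivity is essential for our bounds. The March 2022 version of [1] states a ratio of $1-e^{-k}$ for one item, but that rate cannot hold for large $k$. Indeed, take two values uniform on $[0,1]$. The thresholds create at most $k+1$ cells, and a cell of length $\Delta$ costs at least $\Delta^3/6$, so the ratio is at most $1-1/(4(k+1)^2)$.

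The model and some basic estimates are given in §2. In §3 we analyze strategies with few rounds, including the three-round strategy, and in §4 we obtain the sharp constant for many rounds. Section §5 proves the matching lower bounds and collects the main results in Theorems 16 and 17. In §6 we turn the strategies into posted prices for strategic buyers, and §7 lists some open questions.

## 2 Problem formulation

### 2.1 The optimization problem

There are $m$ items and $n$ customers with values $v_1\ge\dots\ge v_n\ge0$. Customer $i$ is *willing* with probability $p_i$, independently of the others. In each of $k$ rounds the seller contacts a set of customers not contacted before. The willing ones respond, and they are served in uniformly random order until the stock is exhausted. Offers are binding, so the seller cannot hold items back from respondents. The set may be randomized and may depend on earlier replies. If the sets are chosen beforehand we speak of a *fixed calendar*.

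Let $V_k$ be the largest expected value of the served customers, and let $V_\infty$ be the expected sum of the $m$ largest values among the willing customers. We study

$$\ell(m,k)=\sup\,(1-V_k/V_\infty),$$

where the supremum runs over all instances with $m$ items and $V_\infty>0$. Since $V_\infty\le mv_1$, a loss of $O(1/m)$ means that the regret $V_\infty-V_k$ is $O(v_1)$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 Threshold strategies

We prove the upper bounds in a larger model. A *ranked market* consists of independent *positions* $T_1,\dots,T_n\in(0,1]\cup\{\infty\}$, with no atoms in $(0,1]$, and a nonincreasing function $v\geq 0$ with $v(\infty)=0$. Customer $i$ is worth $v(T_i)$, and $V_\infty$ is the expected sum of the $m$ largest worths.

A *threshold strategy* chooses cutoffs $0=t_0\le t_1\le\dots\le t_k$, and the respondents of round $j$ are the customers with $T_i\in(t_{j-1},t_j]$. Each cutoff may depend on the *history*, which consists of the identities of the earlier respondents and the coins of the strategy. Given the history, the remaining positions are independent, each conditioned to exceed the current cutoff.

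A last-minute offer is a ranked market. Draw independent uniform labels $U_i\in(0,1)$, set $T_i=(i-1+U_i)/n$ if $i$ is willing and $T_i=\infty$ otherwise, and let $v=v_i$ on $(\frac{i-1}n,\frac in]$. In round $j$ we contact the customers with $(i-1+U_i)/n\in(t_{j-1},t_j]$. The labels are not regarded as part of the history.

It is convenient to append fictitious customers of value zero, simulated by the seller. For $j=1,2,\dots$ the $j$-th one has a position uniform on $(j,j+1)$ with probability $\frac12$, and position $\infty$ otherwise. They first appear in a round after which no real customer is left, and deleting them from that round can only help the real respondents. Thanks to them, the conditional expected number of respondents in a round, which we call its *mean*, can be set to any nonnegative value.

Let $N(x)$ be the number of positions in $(0,x]$, and let $Z(x)$ be the number of items sold to these customers. Define the *loss at level $x$* and its benchmark by

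$$L(x)=\min\{N(x),m\}-Z(x)\ge0,\qquad B(x)=\mathbb E\min\{N(x),m\}.$$

A strategy is *$\delta$-accurate* if $\mathbb EL(x)\le\delta B(x)$ for all $x\in(0,1]$. Comparing level by level is a standard device for prophet inequalities (see [8]).

**Lemma 1** *A $\delta$-accurate strategy earns at least $(1-\delta)V_\infty$.*

**Proof.** For $y>0$ the set $\{v>y\}$ is an interval with endpoints $0$ and $x(y)$. The strategy earns $\int_0^\infty\mathbb EZ(x(y))\,dy$, while $V_\infty=\int_0^\infty B(x(y))\,dy$. $\square$

There are only two ways to have $L(x)>0$. Either $x$ lies in a round whose respondents outnumber the stock, or the sale stops at a cutoff smaller than $x$ with items left. We *charge* $L(x)$ to that round in the first case, and to the last round played in the second.

A group of rounds has *cost* at most $\delta$ if, for all $x\in(0,1]$, the expected loss charged to it is at most $\delta B(x)$. Costs add up. To bound a cost, it suffices to compare the charged loss with $\min\{N(x),m\}$ conditionally on the history at the start of the group.

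### 2.3 Basic estimates

Let $S$ be a sum of independent Bernoulli variables. If $\operatorname{Var}S\le w^2$ and $1\le z\le w$, then Bernstein's inequality and the Cauchy–Schwarz inequality give

$$\mathbb P(|S-\mathbb ES|\ge zw)\le2e^{-z^2/4},\qquad \mathbb E\big[|S-\mathbb ES|\,;\,|S-\mathbb ES|\ge zw\big]\le2we^{-z^2/8}.\tag1$$

By Baillon, Cominetti and Vaisman [4], for every integer $j$,

$$\mathbb P(S=j)\le \frac1{2\sqrt{\operatorname{Var}S}}.\tag2$$

Also, $S$ is dominated in the convex order by a Poisson variable with the same mean. Hence, if $\mathbb ES=r$ is an integer,

$$\mathbb E(S-r)^+=\mathbb E(r-S)^+\le r^{r+1}e^{-r}/r!\le\sqrt{r/2\pi}.\tag3$$

Put $\mu(t)=\mathbb EN(t)$, fix $t^*$ with $\mu(t^*)=m$, and let $\sigma^2=\operatorname{Var}N(t^*)\le m$. The map $q\mapsto q(1-q)$ is 1-Lipschitz on $[0,1]$, and the probabilities $\mathbb P(T_i\le t)$ all increase with $t$. Therefore

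$$|\operatorname{Var}N(t)-\sigma^2|\le|\mu(t)-m|\quad\text{for all }t.\tag4$$

Throughout, $r$ is the stock at the start of a round and $D$ is its number of respondents. For a level $x$ inside the round we always have $L(x)\le(D-r)^+$. The next bound adapts the displacement estimate of [3, 7] to a partly sold stock.

**Lemma 2** *Condition on the history at the start of a round $(a,b]$ with $\mathbb ED\le r$. Then, for $x\in(a,b]$,*

$$\mathbb EL(x)\le\tfrac1m\,\mathbb E(1+D-r)^+\cdot\mathbb E\min\{N(x),m\}.$$

**Proof.** Let $\lambda=\mathbb E[N(x)-N(a)]\le r$ and $\eta=\frac1r\mathbb E(1+D-r)^+$. A respondent facing $d$ others is turned away with probability $(1+d-r)^+/(1+d)\le(1+d-r)^+/r$. By independence, each respondent is therefore turned away with probability at most $\eta$. Thus

$$\mathbb EZ(x)\ge m-r+(1-\eta)\lambda\ge(1-\eta r/m)(m-r+\lambda),$$

where the second inequality is equivalent to $\eta\lambda(m-r)\le \eta r(m-r)$. If $\eta r\le m$ we conclude from $m-r+\lambda\ge\mathbb E\min\{N(x),m\}$. Otherwise the claim is trivial. $\square$

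## 3 Strategies with few rounds

### 3.1 One and two rounds

The one-round rule of [7] uses the cutoff $t^*$. With two rounds we keep a margin in the first one. For $m\geq2$ let $g=\sqrt{\frac12m\ln m}$.

> **ALGORITHM 1 — TWO-ROUNDS**
> play a round with mean $m-g$
> if $r\geq 1$ items remain, play a round with mean $r$.

**Proposition 3** *The single cutoff $t^*$ is $(1+\sigma/2)/m$-accurate. As $m\to\infty$, TWO-ROUNDS is $(1+o(1))\sqrt{g/2\pi}\,/m$-accurate, uniformly over all ranked markets.*

**Proof.** For the cutoff $t^*$ we have $\mathbb E(D-m)^+=\mathbb E(m-D)^+\le\sigma/2$. Lemma 2 handles the levels $x\le t^*$, and $\mathbb EZ(x)\ge m-\sigma/2$ handles the others.

Consider the first round of TWO-ROUNDS. Using $y^+\le e^{\lambda y}/\lambda$ with $\lambda=g/m$, we get

$$\mathbb E(1+D-m)^+\le\tfrac mg\exp\big(m(e^\lambda-1-\lambda)-\lambda(g-1)\big)=(1+o(1))\tfrac mg\,m^{-1/4}=o(\sqrt g).$$

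By Lemma 2 this settles the levels $x\le t_1$. It also shows that the remaining stock satisfies $\mathbb Er=(1+o(1))g$.

Now let $x>t_1$. In the second round $L(x)\le(D-r)^+$ if $x\le t_2$, and $L(x)\le(r-D)^+$ if $x>t_2$. The history determines which case holds, so (3) and Jensen's inequality give $\mathbb EL(x)\le\sqrt{\mathbb Er/2\pi}$. Finally, $B(x)\ge m-\mathbb Er=(1-o(1))m$. $\square$

### 3.2 Cautious rounds

We next reduce the stock at a negligible cost, with a square-root schedule of the kind used in [6, 13]. Let $s_0$ be a sufficiently large absolute constant. Fix $s\ge\max\{\sigma,s_0\}$ and set

$$z=\ln s,\qquad w_1=2s,\qquad w_{j+1}=\sqrt{3zw_j}.$$

Then $w_j=3z(2s/3z)^{2^{1-j}}$. This sequence is decreasing and satisfies

$$3z\le w_j\le\min\{2s,\;3z\,s^{2^{1-j}}\}.\tag5$$

> **ALGORITHM 2 — CAUTIOUS$(J)$**
> for $j=1,\dots,J$, as long as items remain:
> → if $r\le3zw_j$, skip the round
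> → otherwise play a round with mean $r-2zw_j$, and abandon the sale if more than $3zw_j$ items remain.

**Lemma 4** *If $J\le z$, then CAUTIOUS$(J)$ has cost at most $1/(sm)$. Unless it abandons the sale, it leaves at most $w_{J+1}^2$ items. If the first round is not skipped, then $B(x)\ge m/4$ for all $x\ge t_1$.*

**Proof.** The bound on the stock holds by construction. Suppose that round $j$ is played, and condition on the history. We have $\operatorname{Var}D\le w_j^2$. For $j=1$ this follows from (4), since $\sigma^2+4zs\le4s^2$. For $j\ge2$ it follows from $\operatorname{Var}D\le r\le w_j^2$.

Let $\varepsilon=4se^{-z^2/8}$. Since $1+D-r\le D-\mathbb ED-zw_j$, inequality (1) gives $\mathbb E(1+D-r)^+\le\varepsilon$. By Lemma 2, levels inside the round suffer a relative loss of at most $\varepsilon/m$.

A level $x>t_j$ is charged only if the sale is abandoned. In that event $\mathbb ED-D>zw_j$, and $L(x)\le r-D\le3(\mathbb ED-D)$. By (1) the expected charge is at most $3\varepsilon$. On the other hand $m\ge r>3zw_j$, so for $x\geq t_j$

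$$\mathbb E\min\{N(x),m\}\ge m-r+\mathbb E\min\{D,r\}\ge m-2zw_j-\varepsilon\ge m/4.$$

Each round therefore has cost at most $12\varepsilon/m$, and $12z\varepsilon\le1/s$ for $s\ge s_0$. The last display with $j=1$ gives the bound on $B$. $\square$

### 3.3 Overshooting in the last round

> **ALGORITHM 3 — OVERSHOOT$(k)$**
> run CAUTIOUS$(k-1)$ with $s=\sigma$
> if the sale is still open, play a round with mean $r+2zw_k$.

**Proposition 5** *If $\sigma\ge s_0$ and $3\le k\le1+\ln\sigma$, then OVERSHOOT$(k)$ is $\delta$-accurate with*

$$\delta=\frac{C(\ln\sigma)^4\,\sigma^{-1+6/2^k}}{m}.$$

**Proof.** By Lemma 4 it suffices to bound the cost of the last round. Write $w=w_k$, so that $r\le w^2$. The conditional variance of $D$ is at most $w^2+2zw\le(2w)^2$. By (1), except with probability $2e^{-z^2/4}$,

$$r<D<r+4zw.$$

In the exceptional event the loss is at most $w^2$. Outside it the stock is exhausted, so level $x$ is charged only if $t_{k-1}<x\le t_k$. In that case $L(x)\le4zw$, and

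$$m-w^2\le N(t_{k-1})\le N(x)\le N(t_k)\le m+4zw\le m+2w^2.$$

We claim that for every fixed $x$, without conditioning on the history,

$$\mathbb P(|N(x)-m|\le2w^2)\le5w^2/s.\tag6$$

Let $d=|\mu(x)-m|$. If $d\le s^2/2$, then $\operatorname{Var}N(x)\ge s^2/2$ by (4), and (6) follows from (2). If $d>s^2/2$, then $\operatorname{Var}N(x)\le3d$ by (4), while $2w^2\le18z^2s^{1/2}\le d/2$ by (5). Chebyshev's inequality then bounds the probability by $12/d\le24/s^2$, which proves (6).

The expected loss charged to the last round is thus at most

$$20zw^3/s+2w^2e^{-z^2/4}\le Cz^4s^{-1+6/2^k},$$

where we used (5) again. The first round is not skipped, because $m\ge s^2>3zw_1$. Only levels $x>t_1$ can be charged to the last round, and for these $B(x)\ge m/4$. $\square$

**Corollary 6** *Every ranked market has a $C/m$-accurate threshold strategy with three rounds.*

**Proof.** If $\sigma<s_0$, use the single cutoff of Proposition 3. Otherwise use OVERSHOOT$(3)$, and note that $(\ln\sigma)^4\sigma^{-1/4}$ is bounded. $\square$

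## 4 A sharper strategy for many rounds

When $k$ is large, we spend $o(k)$ rounds on selling all the items but one, and devote the remaining rounds to the last item.

### 4.1 Reducing the stock to one item

While two items remain, nobody is turned away unless three customers respond in the same round. A coarse sequence of cutoffs is therefore enough.

**Lemma 7** *Suppose that $2\le r\le R$ items remain, and let $I\ge1$ be an integer. There is a group of at most $I$ rounds, with cost at most $C(R^4/I^3+R^2e^{-R/4})/m$, that either leaves at most one item or abandons the sale.*

**Proof.** We condition throughout on the history at the current cutoff $b_0$. Let $\Lambda(t)$ be the expected number of positions in $(b_0,t]$. Put $h=2R/I^2$ and choose cutoffs with $\Lambda(b_i)=hi^2$ for $i\leq I$. Play these rounds as long as two or more items remain, and abandon the sale if this is still the case after $b_I$.

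For $b_0<x\le b_I$ let $y=\Lambda(x)/(1+2R)\le1$. The probability of a position in $(b_0,x]$ is at least $1-e^{-\Lambda(x)}\ge y$. Hence

$$\mathbb E\min\{N(x),m\}\ge m-r+y\ge\frac{my}r\ge\frac{m\Lambda(x)}{3R^2}.\tag7$$

Let $x\in(b_{i-1},b_i]$. The loss charged to round $i$ is at most the number of ways to pick a position in $(b_{i-1},x]$ together with an unordered pair of other positions in $(b_{i-1},b_i]$. By independence, its expectation is at most

$$\tfrac12\big(\Lambda(x)-\Lambda(b_{i-1})\big)h^2(2i-1)^2\le9h^2I\Lambda(x).$$

This inequality is immediate for $i=1$. For $i\ge2$ it follows from $\Lambda(x)\ge h(i-1)^2$ and $(2i-1)^3\le18I(i-1)^2$. Dividing by (7) gives a relative loss of at most $108R^4/(I^3m)$.

The sale is abandoned only if $(b_0,b_I]$ contains fewer than $R=\Lambda(b_I)/2$ positions. By Chernoff's bound this has probability at most $e^{-R/4}$. The loss at a level $x>b_I$ is then at most $R$, and (7) at $b_I$ completes the proof. $\square$

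### 4.2 The last item

Put $\theta_m=\arcsin(1/\sqrt m)$, and note that $1/m\le\theta_m^2\le\pi^2/(4m)$. Suppose that one item remains at a cutoff $a<1$, and condition on the history. Let $Q(t)$ be the probability that there is no position in $(a,t]$, and define an angle $\theta(t)\in[0,\theta_m]$ by

$$Q(t)=m\sin^2\theta(t).$$

This angle decreases continuously from $\theta(a)=\theta_m$, and the conditional benchmark at level $x$ is $m-Q(x)=m\cos^2\theta(x)$. We use cutoffs that are equally spaced in angle, with a random shift and a refinement near both ends. Fix integers $K\ge\kappa\ge1$ and let $\Delta=\theta_m/K$.

> **ALGORITHM 4 — LAST-ITEM**
> draw $\xi$ uniformly in $(0,1)$ and take the grid $\{(\xi+j)\Delta:0\le j<K\}$
> add the points $i\Delta/3$ and $\theta_m-i\Delta/3$ for $0\le i\le3\kappa$
> for each grid point $\gamma<\theta_m$, in decreasing order, play the cutoff $\min\{1,\inf\{t\geq a:\theta(t)\le\gamma\}\}$.

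**Lemma 8** *LAST-ITEM uses at most $K+6\kappa+1$ rounds and has cost at most $(1+1/\kappa)^2\theta_m^2/(3K^2)$.*

**Proof.** The grid has at most $K+6\kappa+2$ points. The last cutoff either equals $1$ or has $Q=0$, so no level $x\le1$ is charged for an unsold item.

Fix $\xi$ and a level $x$ in a round $(a',b']$. Let $\alpha>\beta$ be the corresponding consecutive grid points, so that

$$\alpha=\theta(a')\ge\theta:=\theta(x)\ge\theta(b')\ge\beta.$$

There is no loss if $\theta=\alpha$, nor if $\theta=0$, since then $x=b'$. So assume $0<\theta<\alpha\le\pi/2$.

A loss requires the first position after $a$ to fall in $(a',x]$, which has probability $Q(a')-Q(x)$. Condition on the set of positions up to $x$. The number $Y$ of positions in $(x,b']$ is then a sum of independent Bernoulli variables, with parameters $q_j$ and $\prod(1-q_j)\ge Q(b')/Q(x)$. The item goes to a customer in $(a',x]$ with probability at least

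$$\mathbb E\frac1{1+Y}=\int_0^1\prod_j(1-q_jy)\,dy\ge\int_0^1\prod_j(1-q_j)^y\,dy\ge\sqrt{Q(b')/Q(x)}\geq\frac{\sin\beta}{\sin\theta}.$$

The second inequality is Jensen's. Hence the ratio of the expected loss to the benchmark is at most

$$F=\frac{(\sin^2\alpha-\sin^2\theta)(\sin\theta-\sin\beta)}{\sin\theta\,\cos^2\theta}.$$

Put $u=\alpha-\theta$ and $u'=\theta-\beta$. Since $\sin^2\alpha-\sin^2\theta\le2u\sin\alpha\cos\theta$ and $\sin\theta-\sin\beta\le u'\cos\beta$,

$$F\le2uu'\,\frac{\sin\alpha}{\sin\theta}\,\frac{\cos\beta}{\cos\theta}\le2uu'(1+u\cot\theta)(1+u'\tan\theta).\tag8$$

We have $u'\cot\theta\le1$, $u\tan\theta\le1$ and $uu'\le1$, so expanding (8) gives $F\le2(u+u')^2$. If $\theta$ is within $\kappa\Delta$ of $0$ or of $\theta_m$, the refinement yields $F\le2\Delta^2/9$.

Otherwise $\cot\theta$ and $\tan\theta$ are both at most $1/(\kappa\Delta)$. Moreover $u\le\zeta\Delta$ and $u'\le(1-\zeta)\Delta$, where $\zeta$ is uniform on $(0,1)$ as $\xi$ varies. Since $\mathbb E\zeta(1-\zeta)=\frac16$, inequality (8) gives $\mathbb EF\le(1+1/\kappa)^2\Delta^2/3$. $\square$

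### 4.3 Proof of the guarantee

**Proposition 9** *As $k\to\infty$, every ranked market has a $(1+o(1))\theta_m^2/(3k^2)$-accurate threshold strategy with $k$ rounds. The term $o(1)$ is uniform in $m$ and in the market.*

**Proof.** If $\sigma\ge k^9$, then OVERSHOOT$(3)$ has cost $O(k^{-9/4}\ln^4k)/m=o(\theta_m^2/k^2)$.

Otherwise take $s=k^9$ and run CAUTIOUS$(J)$ with $J=\lceil\log_2z\rceil$. By (5) we have $w_{J+1}\le3ez$, so at most $R=81z^2=O(\ln^2k)$ items remain. If two or more remain, apply Lemma 7 with $I=\lceil k^{3/4}\rceil$. These two groups of rounds have total cost $O(k^{-9/4}\ln^8k)/m=o(\theta_m^2/k^2)$.

If the sale is still open with one item, at a cutoff below $1$, run LAST-ITEM with $\kappa=\lceil\sqrt k\rceil$ and $K=k-J-I-6\kappa-1=(1-o(1))k$. Lemma 8 gives the result. $\square$

## 5 Matching lower bounds

We now return to the model of §2.1 and allow arbitrary strategies.

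### 5.1 Reduction to a Poisson market

Threshold strategies need not be optimal, even in one round [7]. They are optimal when all the probabilities coincide.

**Lemma 10** *If all $p_i$ equal $p$, some optimal strategy is deterministic and always contacts an initial segment of the remaining customers. The same is true among fixed calendars.*

**Proof.** The problem is finite, so some deterministic strategy is optimal. Suppose that after some history it contacts $j$, but not a remaining customer $i<j$. Let $q_i,q_j$ be their conditional probabilities of being served. If $D'$ counts the respondents other than $j$ in this round, then

$$q_j\ge p\,\mathbb P(D'<r)\ge p\,\mathbb P(D<r)\ge q_i.$$

Exchange the roles of $i$ and $j$ from this history on. The conditional revenue changes by $(v_i-v_j)(q_j-q_i)\ge0$. Finitely many exchanges, performed round by round, give the claim. In a fixed calendar we perform the same exchange after all histories at once. $\square$

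In a *Poisson market* the positions form a unit-rate Poisson process on an interval $(0,X]$, and $v(t)=\nu([t,X])$ for a finite measure $\nu$. Cutoffs lie in $[0,X]$. The benchmark is $\int B\,d\nu$, and the regret of a threshold strategy is $\int\mathbb EL\,d\nu$.

**Lemma 11** *Suppose that every deterministic $k$-round threshold strategy has regret at least $\rho$ in a given Poisson market. Then there are instances with equal probabilities $p\to0$ and values at most $v(0)$ such that $V_\infty\to\int B\,d\nu$ and $\liminf(V_\infty-V_k)\ge\rho$. The same is true for fixed calendars.*

**Proof.** Let $h=X/n$ and $v_i=v(ih)$. Declare customer $i$ willing when the cell $((i-1)h,ih]$ contains a point of the process. A strategy as in Lemma 10 then defines a threshold strategy in the Poisson market.

With probability at least $1-Xh$ no cell contains two points, and in that case both strategies serve the same cells. Rounding positions up to multiples of $h$ changes the expected total value of all the points by at most $hv(0)$. So the revenues, and likewise the benchmarks, differ by $O(h)$ uniformly over the strategies. $\square$

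Let $\Pi_y$ be Poisson with mean $y$, and put

$$G_r(y)=\mathbb E\min\{\Pi_y,r\},\qquad H_r(y)=y-G_r(y)=\mathbb E(\Pi_y-r)^+.$$

We have $G_r''(y)=-\mathbb P(\Pi_y=r-1)$, so $G_r$ is concave and $H_r(y)/y$ is nondecreasing. Consider a round $(a,a+y]$ that starts with $r$ items. Given their number, its positions are independent and uniform. Therefore, conditionally on the history,

$$\mathbb EL(a+x)=G_r(x)-\frac xyG_r(y)=\frac xyH_r(y)-H_r(x),\qquad0<x\le y.\tag9$$

If the round is the last one and $x>y$, then $\mathbb EL(a+x)=G_r(x)-G_r(y)$.

### 5.2 Fixed calendars and many rounds

For a fixed calendar, $\mathbb EZ$ is the linear interpolation of $G_m$ at the cutoffs, extended as a constant after the last one. Adding cutoffs can only raise it. If $a<b$ are consecutive cutoffs and $-G_m''\ge\gamma$ on $[a,b]$, then $\mathbb EL(x)\ge\gamma(x-a)(b-x)/2$ on $[a,b]$, and so

$$\int_a^b\mathbb EL(x)\,dx\ge\gamma(b-a)^3/12.\tag{10}$$

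**Proposition 12** *For all $m$ and $k$ there is an instance on which every fixed calendar loses a fraction $c/(k^2\sqrt m)$ of $V_\infty$.*

**Proof.** Let $\nu$ be the uniform probability on $[m,m+\sqrt m]$. On this interval $-G_m''\ge c/\sqrt m$, by Stirling's formula. Add its endpoints to the cutoffs, so that it is cut into at most $k+1$ pieces. By (10) and convexity, the regret is at least $c\sqrt m/(12(k+1)^2)$. The benchmark is at most $m$, and Lemma 11 applies. $\square$

With one item every deterministic strategy is a fixed calendar. The next proof exploits this through the cube-root argument of quantization theory [12].

**Proposition 13** *For all $m$ and $k$ we have $\ell(m,k)\ge c/(mk^2)$. As $k\to\infty$ we have $\ell(m,k)\ge(1-o(1))\theta_m^2/(3k^2)$, uniformly in $m$.*

**Proof.** Take an instance from Lemma 11 for a one-item Poisson market. Add $m-1$ *sure* customers, with probability $1$ and value $v(0)$, and put $m$ items on sale. This raises $V_\infty$ by $(m-1)v(0)$.

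It raises $V_k$ by no more than that. Indeed, an $m$-item strategy earns at most $(m-1)v(0)$ plus the value of the first respondent who is not a sure customer. A one-item strategy can earn this last value by simulating the sure customers. Consequently $\ell(m,k)$ is at least the least one-item regret divided by $\int(m-e^{-x})\,\nu(dx)$.

Fix $0<x_0<x_1$, and set

$$\psi(x)=(me^x-1)^{-1/2},\qquad\nu(dx)=e^x\psi(x)^3\,dx\ \text{ on }[x_0,x_1].$$

The denominator then equals $\Psi=\int_{x_0}^{x_1}\psi$.

Add cutoffs that divide $[x_0,x_1]$ into $\lceil\sqrt k\rceil$ equal parts. There are now at most $k+\lceil\sqrt k\rceil$ pieces in this interval, each of length at most $(x_1-x_0)/\sqrt k$. We have $-G_1''(x)=e^{-x}$, and $|(\ln\psi)'|\le1/(2(1-e^{-x_0}))$ for every $m$. By (10), a piece $[a,b]$ contributes at least $e^{-C'/\sqrt k}\big(\int_a^b\psi\big)^3/12$ to the regret, where $C'$ depends only on $x_0$ and $x_1$. By convexity,

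$$\ell(m,k)\ge\frac{e^{-C'/\sqrt k}\,\Psi^2}{12(k+\lceil\sqrt k\rceil)^2}.$$

It remains to estimate $\Psi$. We have $\int_x^\infty\psi=2\arcsin(e^{-x/2}/\sqrt m)$. This equals $2\theta_m$ at $x=0$ and is at most $2e^{-x/2}\theta_m$ in general, since $\arcsin$ is convex on $[0,1]$. Also $\psi(x)\le(mx)^{-1/2}$, so $\int_0^{x_0}\psi\le2\sqrt{x_0}\,\theta_m$. Hence

$$\Psi\ge2\big(1-\sqrt{x_0}-e^{-x_1/2}\big)\theta_m.$$

Taking $x_0=1/16$ and $x_1=2$ gives the first claim. For the second, let $k\to\infty$, and then $x_0\to0$ and $x_1\to\infty$. $\square$

### 5.3 Two rounds

**Proposition 14** *As $m\to\infty$ we have $\ell(m,2)\ge(1-o(1))\sqrt{g/2\pi}\,/m$, where $g=\sqrt{\frac12m\ln m}$.*

**Proof.** Let $f=\sqrt m\,(\ln m)^{1/4}$, so that $\sqrt m\ll f\ll g$. Take $X=3m$, and let $\nu$ have mass $m^2/\ln m$ at $1/m$, mass $1$ at $m-f$, and mass $1$ at $3m$. The benchmark is at most $(2+o(1))m$. By Lemma 11 it suffices to show, for each fixed $\xi\in(0,1)$, that every strategy has regret at least

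$$(1-o(1))\,\frac{\sqrt{1-\xi}}{1+\xi}\,\sqrt{2g/\pi}.\tag{11}$$

Let $a$ be the first cutoff and $y_0=m-(1-\xi)g$.

Suppose first that $a\ge y_0$. By (9), the level $1/m$ contributes at least $H_m(y_0)/\ln m-o(1)$ to the regret. We use Cramér's estimate $\mathbb P(\Pi_y\ge y+b\sqrt y)=e^{-(1+o(1))b^2/2}$, valid when $b\to\infty$ and $b=o(y^{1/6})$. It gives

$$H_m(y_0)\ge\sqrt m\;\mathbb P(\Pi_{y_0}\ge m+\sqrt m)=m^{1/2-(1-\xi)^2/4-o(1)}.$$

This exceeds $\sqrt g=m^{1/4+o(1)}$ by a power of $m$, so (11) holds.

Suppose now that $a<y_0$. With probability $1-o(1)$ we have $|N(a)-a|\le f/2$. Condition on such a history, and put $x=m-f-a$. Then

$$r\ge(1-\xi-o(1))g,\qquad f/2\le r-x\le3f/2,\qquad x=(1-o(1))r.$$

Let $y$ be the length of the second round. Since $3m-a\ge2r$, the expected loss at level $3m$ is at least $\mathbb E(r-\Pi_y)^+-o(1)$. If $y<x$, this is at least $f/2-o(1)\gg\sqrt r$.

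If $y\ge x$, we also use the level $m-f$. The inequality $(b-d)^+\le b^2/(4d)$ for $d>0$ gives $H_r(x)\le x/(4(r-x))=o(\sqrt r)$. So by (9) the expected loss at this level is $\frac xy\mathbb E(\Pi_y-r)^+-o(\sqrt r)$. When $y\ge(1+\xi)r$, this is at least $x\xi/(1+\xi)-o(\sqrt r)\gg\sqrt r$. When $x\le y<(1+\xi)r$, the two levels together lose at least

$$\frac{1-o(1)}{1+\xi}\,\mathbb E|\Pi_y-r|-o(\sqrt r)\ge\frac{1-o(1)}{1+\xi}\sqrt{2r/\pi},$$

because $\min_b\mathbb E|\Pi_y-b|\sim\sqrt{2y/\pi}$ by the central limit theorem. In every case (11) follows. $\square$

### 5.4 Instances without sure customers

The instances of Proposition 13 rely on sure customers. Let $\ell_{1/2}(m,k)$ be the worst-case loss over instances in which all $p_i\le\frac12$. The next result shows that the power of $\sigma$ in Proposition 5 is the right one for these instances.

**Proposition 15** *For fixed $k\ge2$ and all large $m$ we have $\ell_{1/2}(m,k)\ge c_k\,m^{-3/2+3/2^k}$, where $c_k>0$ depends only on $k$.*

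**Proof.** Let $A=4\cdot3^{k/2}$ and $X=3m$. Let $\nu$ be the uniform probability on $W=[m-A\sqrt m,m+A\sqrt m]$ plus a unit mass at $3m$. The benchmark is at most $2m$, so by Lemma 11 it suffices to prove a regret of order at least $m^{-1/2+3/2^k}$.

Call a round *bold* if its length exceeds $r-\sqrt r$, and *timid* otherwise. Unused rounds count as timid rounds of length zero. For large $r$, a timid round leaves at least $\sqrt r$ items with conditional probability at least $\frac13$. Thus, with probability at least $3^{-k}$, this happens in all the rounds preceding the first bold one, or in all $k$ rounds if none is bold.

By Kolmogorov's inequality, $|N(t)-t|\le\frac A2\sqrt m$ for all $t\le2m$, except with probability $8/A^2=\frac123^{-k}$. At a cutoff $a$ with stock $r\geq 1$ we have $a+r=m+a-N(a)$, and a timid round ends before $a+r$. When both events hold, induction shows that the cutoffs stay below $2m$ until the first bold round. Hence, with probability at least $\frac123^{-k}$, the strategy reaches a history with $|a+r-m|\le\frac A2\sqrt m$ that is of one of the following two kinds. We bound the conditional regret given each such history.

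*All rounds were timid and $r\ge m^{2^{-k}}$.* The expected loss at level $3m$ is $G_r(3m-a)\ge G_r(r)\ge r/2$. This suffices, since $2^{-k}\ge-\frac12+3/2^k$ for $k\ge2$.

*The first bold round is about to start and $r\ge m^{2^{1-k}}$.* For $r/2\le x\le r-2\sqrt r$, formula (9) gives

$$\mathbb EL(a+x)\ge\tfrac12H_r(r-\sqrt r)-H_r(r-2\sqrt r)\ge\sqrt r/40.$$

Here we used that $H_r(r-b\sqrt r)/\sqrt r\to\mathbb E(\mathcal N-b)^+$ for a standard normal $\mathcal N$. This limit exceeds $0.083$ for $b=1$ and is below $0.009$ for $b=2$.

The levels $a+x$ of this form that lie in $W$ fill an interval of length at least

$$\min\{r/2,\tfrac A2\sqrt m\}-2\sqrt r\ge\tfrac14\min\{r,\sqrt m\}.$$

The conditional regret is therefore at least $\min\{r,\sqrt m\}\sqrt r/(320A\sqrt m)$. Since $\min\{r,\sqrt m\}\ge m^{2^{1-k}}$, this is at least $m^{-1/2+3/2^k}/(320A)$. $\square$

### 5.5 The trade-off between rounds and revenue

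**Theorem 16** *With absolute constants, for all $m\ge1$,*

$$\ell(m,1)=\Theta(m^{-1/2}),\qquad\ell(m,2)=\Theta\big(m^{-3/4}\ln^{1/4}(m+1)\big),\qquad\ell(m,k)=\Theta\Big(\frac1{mk^2}\Big)\ \text{ for all }k\ge3.$$

*Moreover,*

$$\ell(m,2)\sim\frac{(\frac12\ln m)^{1/4}}{\sqrt{2\pi}\;m^{3/4}}\ \text{ as }m\to\infty,\qquad\ell(m,k)\sim\frac{\arcsin^2(1/\sqrt m)}{3k^2}\ \text{ as }k\to\infty,\text{ uniformly in }m.$$

*The upper bounds hold in every ranked market, through threshold strategies that do not depend on $v$.*

**Proof.** By Lemma 1, accuracy bounds the loss. For $k=1$, which is the known case, use Propositions 3 and 12. For $k=2$ use Propositions 3 and 14, while for bounded $m$ the loss lies between a positive constant and $1$ by Proposition 13. For $k\ge3$, the upper bound is Proposition 9 when $k$ is large and Corollary 6 otherwise. The lower bound is Proposition 13. $\square$

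For a single item the loss is thus asymptotic to $\pi^2/(12k^2)$. By Proposition 12, a fixed calendar needs $\Omega(m^{1/4})$ rounds to match the guarantee of three adaptive rounds.

**Theorem 17** *For fixed $k\ge2$ and all large $m$,*

$$c_k\,m^{-3/2+3/2^k}\le\ell_{1/2}(m,k)\le C(\ln m)^4\,m^{-3/2+3/2^k}.$$

**Proof.** The lower bound is Proposition 15. If all $p_i\le\frac12$, then every customer, real or fictitious, has $\mathbb P(T_i\le t^*)\le\frac12$. Hence $m/2\le\sigma^2\le m$. The upper bound now follows from Proposition 3 for $k=2$ and from Proposition 5 for $k\ge3$. $\square$

In particular, when all $p_i\le\frac12$ the regret of three rounds is $O(v_1m^{-1/8}\ln^4m)$, which for bounded values tends to zero as the stock grows.

## 6 Posted prices for strategic buyers

Suppose now that buyer $i$ wants one item and has a private valuation $W_i$, with quasilinear utility and no discounting. The $W_i$ are independent with finite means, and $W_i$ has a continuous positive density $f_i$ on an interval that starts at and includes $0$. We assume *regularity*: the virtual valuation $\varphi_i(y)=y-\mathbb P(W_i>y)/f_i(y)$ is strictly increasing.

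In each of $k$ rounds the seller may post a price to each unserved buyer, following a rule to which she commits. Those who accept are served in random order while the stock lasts, and pay their price if served. The history is public, and buyers may wait for a later round.

Define a ranked market by $T_i=1/(1+\varphi_i(W_i))$ when $\varphi_i(W_i)>0$, by $T_i=\infty$ otherwise, and by $v(t)=1/t-1$. We use two results of Myerson [11]. First, the revenue of the optimal auction equals $V_\infty$ in this market. Second, suppose that each buyer of valuation $y$ is served with probability $\pi_i(y)$ and has expected utility $\int_0^y\pi_i$. Then the expected revenue is the expected sum of the virtual valuations of the served buyers.

The following result carries the reduction of [1] over to adaptive thresholds and asymmetric buyers.

**Theorem 18** *Under these assumptions, every $\delta$-accurate threshold strategy with $k$ rounds yields a $k$-round pricing rule with a perfect Bayesian equilibrium that earns at least $1-\delta$ times the optimal auction revenue. In particular, three rounds earn a fraction $1-O(1/m)$, and $k\ge3$ rounds earn a fraction $1-O(1/(mk^2))$.*

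**Proof.** Run the threshold strategy without the fictitious customers. At a history $h$, make an offer to buyer $i$ only if her conditional probability of responding in this round is positive. The cutoff then corresponds to a valuation threshold $\tau=\tau_i(h)$. The proposed behavior is to accept an offer exactly when $W_i\ge\tau$. Each buyer has a positive probability of never responding, so all observable replies have positive probability and beliefs follow from Bayes' rule.

Fix $i$ and let the other buyers behave as proposed. Let $\pi(y|h)$ be the probability that $i$ is eventually served if from $h$ on she behaves as proposed for valuation $y$. Let $\pi^-(y|h)$ be the same probability if she first lets the current round pass. When she has an offer, let $q>0$ be her probability of being served if she accepts it. Then $\pi=\pi^-$ for $y<\tau$, and $\pi=q$ for $y\ge\tau$.

Moreover $\pi^-\le q$. Indeed, waiting can succeed only if the others leave an item, and in that event accepting would have succeeded too. Post the price

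$$P=\tau-\frac1q\int_0^\tau\pi^-(u|h)\,du\in[0,\tau].$$

We show by backward induction that the proposed behavior is optimal for every valuation $y$ and yields utility $\int_0^y\pi(u|h)\,du$. This is clear when the sale is over. By the induction hypothesis, letting the round pass yields $\int_0^y\pi^-(u|h)\,du$, which settles the case with no offer. Accepting yields $q(y-P)$, and

$$q(y-P)-\int_0^y\pi^-(u|h)\,du=\int_\tau^y\big(q-\pi^-(u|h)\big)\,du.$$

The right side is nonnegative for $y\ge\tau$ and nonpositive for $y<\tau$. So the proposed behavior is optimal, and in both cases its utility is $\int_0^y\pi(u|h)\,du$.

The revenue is therefore the expected sum of the virtual valuations of the served buyers, and Lemma 1 concludes the proof. $\square$

If the buyers are identically distributed, symmetry shows that each round uses a single price.

## 7 Final remarks

Our bounds rely on independent replies, known probabilities, and an order of response that is unrelated to value. The constant $s_0$ is large, and we have not tried to optimize it. Corollary 6 therefore identifies the correct order of the loss, but it is not a numerical guarantee for small stocks.

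Several questions remain. For fixed $k\ge3$ we do not know whether $m\,\ell(m,k)$ converges as $m\to\infty$, and the logarithmic gap in Theorem 17 is open. It would also be interesting to know how many rounds are needed for bounded regret when customers request several units, or several different resources. In the latter case there need not be a single ranking of the customers, and overshooting in the last round may no longer be harmless.
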